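\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ThD}{ThD}
\DeclareMathOperator{\ExThD}{ExThD}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\SLI}{SLI}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

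\title{On the Optimal Mistake Bound of\\ Polynomial-Time Learning with Replays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mistake bound of online learning with replays is characterized by the \emph{Extended threshold dimension} $k$ of the hypothesis class (Dmitriev et al., SODA 2026). The optimal learner, however, begins by solving an NP-hard problem (Manurangsi, 2026). We determine what an efficient learner can achieve on an explicitly given class: the answer is $2^{\Theta(k)}$ mistakes. We give a deterministic polynomial-time learner that makes at most $k + 4^{k+1}$ mistakes on every class, whatever its size. We also prove that no polynomial-time learner makes $2^{o(k)}$ mistakes, assuming randomized Gap-ETH.

We then allow more time, on inputs of size $N$. Under the Strongish Planted Clique Hypothesis, the number of mistakes remains exponential for time $N^{o(k)}$, whereas time $N^{O(k)}$ brings it down to $2k$. Finally, the dimension and an optimal learner can be computed in time $2^{2^{O(k)}} N^{O(k)}$, which is polynomial for each fixed $k$. The double exponential is necessary under ETH.
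\end{abstract}

\section{Introduction}

Let $\cX$ be a finite set of points and let $\cH \subseteq \{0,1\}^{\cX}$ be a non-empty hypothesis class. We are interested in the following quantities.

\begin{definition}[Threshold Dimension and Closure]
The \emph{Threshold dimension} $\ThD(\cH)$ is the maximum $d$ for which some $x_1, \dots, x_d \in \cX$ and $t_0, \dots, t_d \in \cH$ satisfy $t_i(x_j) = 1 \Leftrightarrow j \leq i$. The \emph{closure} $\overline{\cH}$ consists of the pointwise ANDs of non-empty subsets of $\cH$.
\end{definition}

\begin{definition}[Extended Threshold Dimension~\cite{DFHS26}]
A \emph{shift} is a function $f: \cX \to \{0,1\}$. We let $\cH^f = \{f \oplus h \mid h \in \cH\}$, and call $\hgt_{\cH}(f) := \ThD(\overline{\cH^f})$ the \emph{height} of $f$. The \emph{Extended threshold dimension} $\ExThD(\cH)$ is the minimum height of a shift.
\end{definition}

This dimension was introduced by Dmitriev, Franck, Heinzler and Sanyal~\cite{DFHS26} to study learners whose own earlier predictions may be fed back to them as labels.

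\begin{definition}[Learning with Replays~\cite{DFHS26}]
In round $t$, the learner outputs a function $\hat h_t: \cX \to \{0,1\}$. The adversary, who has seen $\hat h_1, \dots, \hat h_{t-1}$, then reveals a pair $(x_t, y_t)$. The label $y_t$ must equal either $h^*(x_t)$ or $\hat h_s(x_t)$ for some $s < t$, where $h^* \in \cH$ is a target that the adversary may name at the end. Round $t$ is a \emph{mistake} if $y_t = h^*(x_t) \neq \hat h_t(x_t)$.
\end{definition}

They showed that the closure algorithm, started from a shift $f$, makes at most $\hgt_{\cH}(f)$ mistakes, and that every learner can be forced to make $\Omega(\ExThD(\cH))$ mistakes. The closure algorithm is efficient once $f$ is known. As they point out, the difficulty lies in choosing among the $2^{|\cX|}$ shifts.

Manurangsi~\cite{Man26} proved that computing $\ExThD(\cH)$ is both NP-hard and co-NP-hard, that its value is hard to approximate under Gap-ETH, and that an exactly optimal shift cannot be found in polynomial time unless P = NP. These results leave open how well one can \emph{learn} efficiently, because a learner needs neither the value of the dimension nor an exactly optimal shift. On the algorithmic side, good shifts were known to be efficiently computable for classes of VC dimension one~\cite{DFHS26} and, more generally, when some $\cH^f$ is intersection-closed~\cite{Man26}.\footnote{The latter result was found independently by Sanyal; see~\cite{Man26}. It is obtained by trying every $f \in \cH$, which does not work in general. For the lines of a projective plane of order $q$, the zero shift has height at most $2$, while every $f \in \cH$ has height at least $q$.} To our knowledge, it was consistent with previous work that polynomial-time learners can make $k + 1$ mistakes whenever $\ExThD(\cH) = k$, and also that they cannot guarantee any function of $k$ at all.

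\subsection{Our Results}

Throughout, the input is the $|\cH| \times |\cX|$ binary matrix of the class, as in~\cite{Man26}. We write
$$N = |\cH| \cdot |\cX| \qquad \text{and} \qquad k = \ExThD(\cH).$$
Our algorithms are not given $k$. A learner has \emph{mistake bound} $g(k)$ if, for every class, adversary and horizon, it makes at most $g(k)$ mistakes in expectation. Its \emph{running time} is the time per round, with any preprocessing charged to the first round. Bounds in terms of $k$ are taken to be non-decreasing, and $O(k)$ means $O(k+1)$. Logarithms are in base two.

\paragraph{Polynomial-Time Learners.}
Our first result is that a single efficient learner works for all classes, with a mistake bound that depends on neither $|\cH|$ nor $|\cX|$.

\begin{theorem} \label{thm:upper}
There is a deterministic algorithm that finds a shift of height at most $k + 4^{k+1}$ in time $O(N + (k+1)^5 |\cX|)$. Consequently, there is a deterministic polynomial-time learner with mistake bound $k + 4^{k+1}$.
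\end{theorem}

The same shift has height at most $k + 2(2k+3)^{L}$, where $L$ is the Littlestone dimension of the dual class. The bound is therefore polynomial in $k$ when $L$ is fixed. For general classes, the exponential loss cannot be avoided by any efficient learner, even one that is randomized and unrelated to the closure algorithm. (The hypotheses used below are stated in \Cref{sec:assumptions}.)

\begin{theorem} \label{thm:gapeth}
Assuming randomized Gap-ETH, no polynomial-time learner has mistake bound $2^{o(k)}$.
\end{theorem}

Under weaker assumptions, the same reduction gives the following.

\begin{theorem} \label{thm:weaker}
Assuming randomized ETH, there is a constant $c$ such that no polynomial-time learner has mistake bound $2^{O(k / \log^c k)}$. Assuming $\mathrm{NP} \not\subseteq \mathrm{BPP}$, no polynomial-time learner has mistake bound $k^{O(1)}$.
\end{theorem}

\paragraph{Beyond Polynomial Time.}
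One might expect the mistake bound to improve gradually as the exponent of the running time grows. Under a standard average-case assumption, it instead stays exponential until the exponent is linear in $k$, at which point it becomes linear.

\begin{theorem} \label{thm:spch}
Assuming the Strongish Planted Clique Hypothesis, there is a constant $c > 0$ such that no $N^{o(k)}$-time learner has mistake bound $O(2^{ck})$.
\end{theorem}

\begin{theorem} \label{thm:lp}
A shift of height at most $2k$ can be found deterministically in time $N^{O(k)}$.
\end{theorem}

\paragraph{Exact Computation.}
Although $\ExThD(\cH)$ is a minimum over exponentially many shifts, it turns out to be computable in polynomial time whenever it is bounded. We also show that the doubly exponential dependence on $k$ in our algorithm is needed.

\begin{theorem} \label{thm:exact}
The Extended threshold dimension, together with a shift attaining it, can be computed deterministically in time $2^{2^{O(k)}} N^{O(k)}$.
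\end{theorem}

\begin{theorem} \label{thm:doubleexp}
Assuming ETH, no deterministic $N^{2^{o(k)}}$-time algorithm computes the Extended threshold dimension, and no deterministic $N^{2^{o(k)}}$-time learner has mistake bound $k$.
\end{theorem}

The results for learning are summarized below.

\begin{center}
\begin{tabular}{llll}
\toprule
Time & Mistakes & Ruled out & Assumption \\
\midrule
$\poly(N)$ & $2^{O(k)}$ & $2^{o(k)}$ mistakes in time $\poly(N)$ & randomized Gap-ETH \\
$N^{O(k)}$ & $2k$ & $O(2^{ck})$ mistakes in time $N^{o(k)}$ & SPCH \\
$2^{2^{O(k)}} N^{O(k)}$ & $k$ & $k$ mistakes in deterministic time $N^{2^{o(k)}}$ & ETH \\
\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

We write $\bzero$ and $\bone$ for the two constant shifts and $\|f\|$ for $|f^{-1}(1)|$. The subscript $\cH$ is dropped when the class is clear.

\subsection{Heights and Semi-Ladders}

We will work with heights through the following objects.

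\begin{definition}[$f$-Semi-Ladder]
An \emph{$f$-semi-ladder of order $d$} is a sequence $(g_1, x_1), \dots, (g_d, x_d)$ in $\cH \times \cX$ such that
$$g_i(x_i) = f(x_i) \quad \text{for all } i, \qquad \text{and} \qquad g_i(x_j) \neq f(x_j) \quad \text{for all } j < i.$$
It is \emph{capped} if some $g_{d+1} \in \cH$, called a \emph{cap}, differs from $f$ at all of $x_1, \dots, x_d$. The maximum order of an $f$-semi-ladder is denoted by $\SLI_{\cH}(f)$.
\end{definition}

The points of a semi-ladder are automatically distinct, and so are its hypotheses, including the cap. Every subsequence of a (capped) semi-ladder is again one. The next statement is \cite[Lemma 1]{Man26} applied to $\cH^f$.

\begin{lemma}[\cite{Man26}] \label{lem:capped}
The height of $f$ equals the maximum order of a capped $f$-semi-ladder.
\end{lemma}

\begin{observation} \label{obs:basic}
For all shifts $f, f'$, we have $\hgt(f) \leq \SLI(f) \leq \hgt(f) + 1$ and $\hgt(f) \leq \hgt(f') + \|f \oplus f'\|$.
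\end{observation}

\begin{proof}
The last hypothesis of a semi-ladder is a cap for the preceding pairs, which gives the first claim. For the second, take a capped $f$-semi-ladder and delete the pairs at whose points $f$ and $f'$ differ. What remains is a capped $f'$-semi-ladder.
\end{proof}

Two points are \emph{twins} if their columns in the matrix are equal.

\begin{observation} \label{obs:twins}
Let $\cH'$ be the restriction of $\cH$ to a set $\cX'$ that contains one point from each class of twins. If a shift $f'$ on $\cX'$ is extended to the shift $f$ that is constant on these classes, then $\hgt_{\cH}(f) = \hgt_{\cH'}(f')$. Moreover, $\ExThD(\cH) = \ExThD(\cH')$.
\end{observation}

\begin{proof}
Each point of an $f$-semi-ladder can be replaced by its twin in $\cX'$, which gives the first claim. The second follows, since restricting a shift to $\cX'$ never increases its height.
\end{proof}

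\subsection{Learners and Shifts}

Learning with replays is essentially equivalent to the following search problem.

\begin{center}
\fbox{
\begin{minipage}{0.95\textwidth}
\textbf{Problem:} \textsc{Low-Shift}$(g)$ \\
\textbf{Input:} The matrix of a class $\cH \subseteq \{0,1\}^{\cX}$. \\
\textbf{Output:} A shift $f$ with $\hgt_{\cH}(f) \leq g(\ExThD(\cH))$.
\end{minipage}
}
\end{center}

\begin{lemma}[\cite{DFHS26}] \label{lem:shift-to-learner}
Given $\cH$ and $f$, the closure algorithm runs in deterministic time $O(N)$ per round and makes at most $\hgt(f)$ mistakes.
\end{lemma}

\begin{lemma} \label{lem:learner-to-shift}
Suppose that a learner has mistake bound $g$. Add to $\cX$ a point at which all hypotheses are zero, run the learner for one round, and let $f$ be the restriction of $\hat h_1$ to $\cX$. Then $f$ solves \textsc{Low-Shift}$(12g)$ with probability at least $2/3$. If the learner is deterministic, then $f$ solves \textsc{Low-Shift}$(g)$.
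\end{lemma}

The second lemma is a version of the trap argument from~\cite{DFHS26}. We prove both in Appendix~\ref{app:learners}.

\subsection{Complexity Assumptions} \label{sec:assumptions}

For a formula $\varphi$, let $\val(\varphi)$ be the largest fraction of its constraints that one assignment satisfies.
\begin{itemize}
\item \emph{(Randomized) ETH}~\cite{IPZ01} states that, for some $\gamma > 0$, 3-SAT on $n$ variables has no (randomized) $O(2^{\gamma n})$-time algorithm. By the sparsification lemma~\cite{IPZ01}, it rules out time $2^{o(q)}$ for formulas with $q$ clauses.
\item \emph{Randomized Gap-ETH}~\cite{Din16,MR17}, in the form used in~\cite{CCK20}, states that, for some $\varepsilon, \gamma > 0$, no randomized $O(2^{\gamma n})$-time algorithm distinguishes $\val(\varphi) = 1$ from $\val(\varphi) \leq 1 - \varepsilon$ for 3CNF formulas with $n$ variables and $O(n)$ clauses. By the linear-size degree reduction of~\cite{PY91}, we may assume that every variable occurs in at least one and at most $\Delta$ clauses, for a constant $\Delta$.
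\item The \emph{Strongish Planted Clique Hypothesis (SPCH)}~\cite{MRS21} states that, for some $\delta \in (0, 1/2)$, no $n^{o(\log n)}$-time algorithm accepts $G(n, 1/2)$ with probability at most $1/3$ and accepts $G(n,1/2)$ with a planted clique of size $\lceil n^{\delta} \rceil$ with probability at least $2/3$.
\end{itemize}

\section{Algorithms}

In this section, we prove \Cref{thm:upper,thm:lp,thm:exact}. The height of a shift is itself hard to approximate~\cite{Man26}, so we do not try to evaluate it. We instead fix one decision tree on $\cX$ and consider only the semi-ladders that can be read off its paths. A shift that avoids long semi-ladders of this kind can be found by dynamic programming. The key point is that these few semi-ladders already determine the shift on all but $2^{O(k)}$ points.

This rigidity is analogous to that of the sparse-dense partitions of Feder, Hell, Klein and Motwani~\cite{FHKM03}, any two of which differ in a bounded number of vertices. Their algorithm has this bound in the exponent of its running time. The tree lets us avoid any dependence of the exponent on $k$.

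\subsection{A Relaxation on a Decision Tree}

Insert the columns of the matrix into a binary trie and contract the nodes that have one child. This takes time $O(N)$ and identifies the twins. By Observation~\ref{obs:twins}, we may assume that there are none, so that the leaves are the points of $\cX$. Let $\cX_v$ denote the set of leaves below a node $v$. Every internal node $v$ has a hypothesis $h_v \in \cH$ and two children $v0$ and $v1$, where
$$\cX_{vb} = \{x \in \cX_v \mid h_v(x) = b\} \qquad \text{for } b \in \{0,1\}.$$

\begin{definition}[Depths and Cost]
Let $S \subseteq \cX$. An internal node $v$ is \emph{$S$-branching} if $S$ meets both $\cX_{v0}$ and $\cX_{v1}$. For $b \in \{0,1\}$, let $\dep_b(S)$ be the maximum, over $x \in S$, of the number of $S$-branching nodes $v$ with $x \in \cX_{vb}$. We set $\dep_b(\emptyset) = -1$. The \emph{cost} of a shift $f$ is
$$\cost(f) = \max\left\{\dep_1(f^{-1}(0)),\ \dep_0(f^{-1}(1))\right\}.$$
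\end{definition}

Note that $S \subseteq S'$ implies $\dep_b(S) \leq \dep_b(S')$. We first check that the cost is a relaxation of the height.

\begin{lemma} \label{lem:relax}
For every shift $f$, we have $\cost(f) \leq \hgt(f) + 1$.
\end{lemma}

\begin{proof}
Let $b \in \{0,1\}$, $S = f^{-1}(b)$ and $x \in S$. Let $v_1, \dots, v_d$ be the $S$-branching nodes at which the path to $x$ enters child $1 - b$, listed from the deepest to the highest. As $v_i$ is $S$-branching, we can pick $x_i \in S \cap \cX_{v_i b}$. Then $h_{v_i}(x_i) = b = f(x_i)$. For $j < i$, the node $v_j$ is in the subtree of child $1 - b$ of $v_i$, so $h_{v_i}(x_j) = 1 - b \neq f(x_j)$. Hence the pairs $(h_{v_i}, x_i)$ form an $f$-semi-ladder, and $d \leq \hgt(f) + 1$ by Observation~\ref{obs:basic}.
\end{proof}

Next is the rigidity statement. The count in its proof is that of Erd\H{o}s and Szekeres~\cite{ES35}.

\begin{lemma} \label{lem:rigid}
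If $c \geq 1$ and the shifts $f, f'$ both have cost at most $c$, then $\|f \oplus f'\| \leq 2\binom{2c}{c} \leq 4^c$.
\end{lemma}

\begin{proof}
Let $S = \{x \mid f(x) = 0,\ f'(x) = 1\}$. By symmetry, it suffices to show that $|S| \leq \binom{2c}{c}$. Since $S \subseteq f^{-1}(0)$, we have $\dep_1(S) \leq c$. Since $S \subseteq (f')^{-1}(1)$, we have $\dep_0(S) \leq c$.

For each $x \in S$, write down the directions taken at the $S$-branching nodes on the path from the root to $x$. This is a binary word with at most $c$ zeros and at most $c$ ones. The paths to two distinct points of $S$ separate at an $S$-branching node, so neither word is a prefix of the other. The words therefore remain distinct when each is extended to have exactly $c$ zeros and $c$ ones.
\end{proof}

\begin{lemma} \label{lem:dp}
Given the tree, a shift of minimum cost can be found in time $O((k+1)^5 |\cX|)$.
\end{lemma}

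\begin{proof}
The \emph{profile} of a function $f: \cX_v \to \{0,1\}$ is the pair $(\dep_1(f^{-1}(0)), \dep_0(f^{-1}(1)))$. Let $v$ be internal, let $S \subseteq \cX_v$, and put $S_b = S \cap \cX_{vb}$. If one of $S_0, S_1$ is empty, then $S$ equals the other. Otherwise, $v$ is the highest $S$-branching node, and
$$\dep_b(S) = \max\{\dep_b(S_b) + 1,\ \dep_b(S_{1-b})\}.$$
Empty sets are recognized by the value $-1$. Hence the profile of $f$ is determined by the profiles of its restrictions to $\cX_{v0}$ and $\cX_{v1}$, and it is coordinatewise at least as large as both.

For a given $c$, we can thus compute bottom-up all profiles in $\{-1, \dots, c\}^2$ that are attained at each node, with pointers for recovering a function. The profiles at a leaf are $(0,-1)$ and $(-1,0)$, and an internal node takes time $O((c+2)^4)$. We try $c = 0, 1, \dots$ until the root has such a profile. By \Cref{lem:relax}, this happens for some $c \leq k + 1$.
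\end{proof}

\begin{proof}[Proof of \Cref{thm:upper}]
Output a shift $f$ of minimum cost. Let $f^*$ be any shift of height $k$. By \Cref{lem:relax}, $\cost(f) \leq \cost(f^*) \leq k + 1$, so \Cref{lem:rigid} gives
\begin{align} \label{eq:close}
\|f \oplus f^*\| \leq 4^{k+1}.
\end{align}
By Observation~\ref{obs:basic}, $\hgt(f) \leq k + 4^{k+1}$. The running time is given by \Cref{lem:dp}, and it is polynomial because $k \leq |\cX|$. The learner is obtained from \Cref{lem:shift-to-learner}.
\end{proof}

We now justify the remark following \Cref{thm:upper}. In the proof of \Cref{lem:rigid}, the points of $S$ and the $S$-branching nodes form a binary tree of depth at most $2c$. A subdivided complete binary tree inside it is a tree shattered by the dual class, and so has depth at most $L$. Let $F(m, L)$ be the maximum number of leaves of a binary tree of depth at most $m$ with this property. As in the Sauer--Shelah lemma for trees (see, e.g.,~\cite{Bha21}), $F(m,L) \leq F(m-1,L) + F(m-1,L-1)$ and $F(0,L) = F(m,0) = 1$, whence $F(m,L) \leq (m+1)^L$. The right-hand side of \eqref{eq:close} can therefore be replaced by $2(2k+3)^L$.

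\subsection{From a Nearby Shift to an Optimal Shift}

By \eqref{eq:close}, an optimal shift can be reached with a bounded search tree.

\begin{proof}[Proof of \Cref{thm:exact}]
Remove twins and compute $f$ as above. For $j = 0, 1, \dots$, run the following search from $f$, to depth $4^{j+1}$. At a shift $f'$, look for a capped $f'$-semi-ladder of order $j + 1$ by brute force, in time $N^{O(j+1)}$. If there is none, output $j$ and $f'$ and halt. Otherwise, pick one, and branch on which of its $j + 1$ points to flip in $f'$.

By \Cref{lem:capped}, nothing is output while $j < k$. Let $j = k$ and fix a shift $f^*$ of height $k$. A capped $f'$-semi-ladder of order $k + 1$ must contain a point at which $f'$ and $f^*$ differ, so some branch decreases the distance to $f^*$. By \eqref{eq:close}, the search finds a shift of height $k$. It visits $2^{2^{O(k)}}$ shifts in total.
\end{proof}

\subsection{A Factor of Two via Linear Programming}

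For \Cref{thm:lp}, we use the principle that a CNF formula is easy to satisfy when some assignment makes more than half of the literals in every clause true (see~\cite{AGH17}).

\begin{proof}[Proof of \Cref{thm:lp}]
For $j = 0, 1, \dots$, consider the following linear program in $p \in [0,1]^{\cX}$. Take every sequence of points $x_1, \dots, x_{2j+1}$ and bits $b_1, \dots, b_{2j+1}$ such that the $x_i$ are the points of a capped $f$-semi-ladder for the shifts $f$ with $f(x_i) = b_i$ for all $i$. For each of them, impose
$$\sum_{i=1}^{2j+1} |p(x_i) - b_i| \geq j + 1.$$
These constraints are linear on $[0,1]^{\cX}$ and can be listed in time $N^{O(j+1)}$.

A shift of height at most $j$ is feasible, since the pairs on which it takes the values $b_i$ form a capped semi-ladder for it. Thus the first feasible program has $j \leq k$. Round a solution $p$ of this program to a nearest shift $f$, so that $|p(x) - f(x)| \leq 1/2$ for all $x$. A capped $f$-semi-ladder of order $2j + 1$ would give a constraint whose left-hand side is at most $j + 1/2$. Hence $\hgt(f) \leq 2j \leq 2k$.
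\end{proof}

\section{Hardness of Learning with Few Mistakes}

In this section, we prove \Cref{thm:gapeth,thm:weaker,thm:spch}. The usual gap reduction does not apply, because we cannot evaluate the shift that a learner returns. Instead, we make the learner \emph{choose} between two instances, one of which obstructs the shift $\bzero$ and the other the shift $\bone$.

\subsection{From Learners to Selectors}

\begin{definition}[Short and Long Classes]
A class $\cA$ is \emph{$\kappa$-short} if $\SLI_{\cA}(\bzero) \leq \kappa$ and $\SLI_{\cA}(\bone) \leq \kappa$. It is \emph{$(\kappa, K)$-long} if $\SLI_{\cA}(\bzero) \geq K$ and $\SLI_{\cA}(\bone) \leq \kappa$.
\end{definition}

We stress that $\SLI_{\cA}(\bone)$ is required to be small in both cases.

\begin{center}
\fbox{
\begin{minipage}{0.95\textwidth}
\textbf{Problem:} \textsc{Select-Long}$(\kappa, K)$, where $K > \kappa$ \\
\textbf{Input:} Classes $\cA \subseteq \{0,1\}^{\cX}$ and $\cB \subseteq \{0,1\}^{\cY}$. \\
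\textbf{Promise:} One of the classes is $\kappa$-short and the other is $(\kappa,K)$-long. \\
\textbf{Output:} The long class.
\end{minipage}
}
\end{center}

An algorithm for this problem outputs one of its two inputs even when the promise fails. We call this output the \emph{winner}.

\begin{lemma} \label{lem:selector}
Suppose that a learner has mistake bound $g$ and that $12 g(2\kappa) + 1 < K$. If $\cA$ and $\cB$ each have at most $M$ points and $M$ hypotheses, then \textsc{Select-Long}$(\kappa,K)$ can be solved with probability at least $2/3$ using $O(M^3)$ operations and one round of the learner on an input of size $O(M^3)$. Whenever one class is $\kappa$-short and the other is $\kappa$-short or $(\kappa,K)$-long, this input has Extended threshold dimension at most $2\kappa$.
\end{lemma}

\begin{proof}
Let $\cH$ be the class on $\cX \times \cY$ with the following hypotheses:
\begin{itemize}
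\item for every $a \in \cA$, the function $(x,y) \mapsto a(x)$;
\item for every $b \in \cB$, the function $(x,y) \mapsto 1 - b(y)$.
\end{itemize}
Splitting a semi-ladder according to the type of its hypotheses, we get
$$\SLI_{\cH}(\bzero) \leq \SLI_{\cA}(\bzero) + \SLI_{\cB}(\bone) \qquad \text{and} \qquad \SLI_{\cH}(\bone) \leq \SLI_{\cA}(\bone) + \SLI_{\cB}(\bzero).$$
This proves the last claim: use the shift $\bzero$ if $\cA$ is short, and $\bone$ if $\cB$ is short.

Compute $f$ as in \Cref{lem:learner-to-shift}. Under the promise, with probability at least $2/3$ we have $\SLI_{\cH}(f) \leq 12 g(2\kappa) + 1 < K$. We show that the following answer is then correct.
\begin{itemize}
\item Case I: every $x \in \cX$ has some $y_x \in \cY$ with $f(x, y_x) = 0$. On the points $(x, y_x)$, the hypotheses of the first type form a copy of $\cA$. Hence $\SLI_{\cA}(\bzero) \leq \SLI_{\cH}(f) < K$. We output $\cB$.
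\item Case II: some $x \in \cX$ has $f(x,y) = 1$ for all $y \in \cY$. On $\{x\} \times \cY$, a hypothesis of the second type agrees with $f$ exactly where $b(y) = 0$. Hence $\SLI_{\cB}(\bzero) \leq \SLI_{\cH}(f) < K$. We output $\cA$. \qedhere
\end{itemize}
\end{proof}

Random graphs readily provide short and long classes.

\begin{proof}[Proof of \Cref{thm:spch}]
Let $\delta$ be the constant in SPCH and let $c = \delta/20$. Suppose that an $N^{o(k)}$-time learner has mistake bound $g(k) = O(2^{ck})$. We view an $n$-vertex graph as the class formed by the rows of its adjacency matrix. Let $\ell = \lceil 3 \log n \rceil$, $\kappa = 3\ell$ and $K = \lceil n^{\delta} \rceil$.

Consider a $\bzero$- or $\bone$-semi-ladder of order $3\ell$. Take the vertices indexing its last $\ell$ rows, and $\ell$ of its first $2\ell$ points that are not among these vertices. The two sets are completely joined in the case of $\bzero$, and have no edge between them in the case of $\bone$. The probability that $G(n,1/2)$ contains either configuration is at most $2 n^{2\ell} 2^{-\ell^2} = o(1)$. Thus $G(n,1/2)$ is $\kappa$-short with probability $1 - o(1)$. Planting a clique only adds edges, so it creates no configuration of the second kind. Pairing each vertex of the clique with its own row gives a $\bzero$-semi-ladder. Hence the planted graph is $(\kappa, K)$-long with probability $1 - o(1)$.

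Since $g(2\kappa) = O(n^{0.9\delta})$, \Cref{lem:selector} applies for large $n$. Given $G_1$, sample $G_2, G_3, G_4$ independently from $G(n,1/2)$. For each pair of the four graphs, presented in a uniformly random order, determine a winner by the majority of $n$ independent runs (with ties broken at random). Accept if $G_1$ wins all three of its comparisons. With probability $1 - o(1)$, all inputs to the learner have size $O(n^3)$ and dimension at most $2\kappa$, so we may cut off every run after $n^{o(\log n)}$ steps.

\paragraph{(Completeness)} If $G_1$ has a planted clique, we accept with probability $1 - o(1)$.

\paragraph{(Soundness)} If $G_1 \sim G(n,1/2)$, the four graphs play symmetric roles, and at most one of them wins all its comparisons. We accept with probability at most $1/4$.
\end{proof}

\subsection{From Isotropic Subspaces to Semi-Ladders}

For the worst-case results, we need hard instances in which $\SLI(\bone)$ is only \emph{logarithmic} in the order of the hidden $\bzero$-semi-ladder. The instances in~\cite{Man26} cannot serve, because they hide a ladder, and a long ladder gives long semi-ladders for both constant shifts. We control $\SLI(\bone)$ by working with matrices that have low rank over $\F_2$ once their diagonal is changed.

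Let $[\cdot, \cdot]$ be an alternating (and hence symmetric) bilinear form on $\F_2^D$. A subspace is \emph{isotropic} if the form vanishes on it. For a non-empty list $Z = (z_v)_{v \in V}$ of vectors, possibly with repetitions, let $\omega(Z)$ be the largest number of its entries that lie in one isotropic subspace. Let $\cA_Z$ be the class $\{a_u \mid u \in V\}$ on the domain $V$, where
$$a_u(v) = 1 \quad \Longleftrightarrow \quad u \neq v \ \text{ and } \ [z_u, z_v] = 0.$$
The proof below separates diagonal from off-diagonal pairs, as was done for semi-induced matchings in~\cite{CLN13}.

\begin{lemma} \label{lem:rank}
We have $\omega(Z) \leq \SLI_{\cA_Z}(\bzero) \leq \omega(Z) + D$ and $\SLI_{\cA_Z}(\bone) \leq 2D + 2$.
\end{lemma}

\begin{proof}
If $W$ is isotropic, the pairs $(a_v, v)$ with $z_v \in W$ form a $\bzero$-semi-ladder in any order. This gives the first inequality.

Let $(a_{u_i}, v_i)_{i \in [d]}$ be a $\bzero$-semi-ladder, so that $[z_{u_i}, z_{v_j}] = 0$ for $j < i$. Let $I = \{i \mid u_i = v_i\}$. The vectors $z_{v_i}$ for $i \in I$ are pairwise orthogonal and so span an isotropic subspace. Thus $|I| \leq \omega(Z)$. For $i \notin I$, the equality $a_{u_i}(v_i) = 0$ means that $[z_{u_i}, z_{v_i}] = 1$. The matrix $([z_{u_i}, z_{v_j}])_{i,j \notin I}$ is then triangular with unit diagonal. Its rank is at most $D$, so $d - |I| \leq D$.

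Now let $(a_{u_i}, v_i)_{i \in [d]}$ be a $\bone$-semi-ladder. Then $[z_{u_i}, z_{v_i}] = 0$ for all $i$, and for $j < i$ we have $[z_{u_i}, z_{v_j}] = 1$ or $u_i = v_j$. Join $i$ to $j$ if $j < i$ and $u_i = v_j$. Since the $v_j$ are distinct, every index has at most one smaller neighbor. The resulting graph is a forest, and has an independent set $J$ of size at least $d/2$. The matrix $(1 + [z_{u_i}, z_{v_j}])_{i,j \in J}$ over $\F_2$ is triangular with unit diagonal and has rank at most $D + 1$. Hence $d \leq 2D + 2$.
\end{proof}

We next encode assignments to $n$ Boolean variables as isotropic subspaces. For a positive integer $\Lambda$, let $D = 2n\Lambda$, index the coordinates by $(i, b, \lambda) \in [n] \times \{0,1\} \times [\Lambda]$, and let
$$[z, z'] = \sum_{i, \lambda} \left(z_{i,0,\lambda} z'_{i,1,\lambda} + z_{i,1,\lambda} z'_{i,0,\lambda}\right).$$
For $U \subseteq [n]$ and $\sigma: U \to \{0,1\}$, let $E_\sigma$ be the space of vectors supported on the coordinates $(i, \sigma(i), \lambda)$ with $i \in U$. It is isotropic, and $E_\sigma \subseteq E_\pi$ whenever $\pi$ extends $\sigma$. Write $\dist(\sigma, \pi)$ for the number of $i \in U$ with $\sigma(i) \neq \pi(i)$.

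Most isotropic subspaces are not of the form $E_\pi$. Nevertheless, each of them can be decoded to a single assignment.

\begin{lemma} \label{lem:decode}
For every isotropic subspace $W$, there is $\pi \in \{0,1\}^n$ such that every partial assignment $\sigma$ satisfies
$$\Pr_{z \in E_\sigma}[z \in W] \leq 2^{-\Lambda \cdot \dist(\sigma, \pi)/2}.$$
\end{lemma}

\begin{proof}
Order the coordinates by listing the $(i,0,\lambda)$ first, followed by the corresponding $(i,1,\lambda)$ in reverse. In this order, $[z,z'] = \sum_{l=1}^{D} z_l z'_{D+1-l}$. A \emph{pivot} of a subspace is a position that is the first non-zero position of one of its vectors. By Gaussian elimination, the number of pivots of a subspace equals its dimension.

Positions $j$ and $D + 1 - j$ cannot both be pivots of $W$. Indeed, suppose that they are the first non-zero positions of $z$ and $z'$. Then $z_l z'_{D+1-l} \neq 0$ requires both $l \geq j$ and $l \leq j$, so $[z,z'] = 1$.

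Hence, for each $i$, at most $\Lambda$ of the $2\Lambda$ coordinates $(i, \cdot, \cdot)$ are pivots of $W$. Choose $\pi(i)$ so that at most $\Lambda/2$ of the coordinates $(i, 1 - \pi(i), \cdot)$ are. Every pivot of $W \cap E_\sigma$ is both a pivot of $W$ and a coordinate of $E_\sigma$. Therefore $\dim(W \cap E_\sigma) \leq \dim E_\sigma - \Lambda \cdot \dist(\sigma,\pi)/2$.
\end{proof}

\subsection{From Constraint Satisfaction to Short and Long Classes}

A \emph{$\Delta$-bounded instance} consists of $n$ Boolean variables and $m$ constraints. Each constraint is an arbitrary, possibly constant, predicate of at most three variables, and each variable occurs in at most $\Delta$ constraints.

The next reduction samples satisfying assignments of local views, in the manner of the FGLSS graph~\cite{FGLSS96} and the randomized graph product~\cite{BS92,CCK20}. Here each view is represented by a random vector, and consistency is replaced by orthogonality. The union bound over subspaces is in the spirit of Pudl\'ak and R\"odl~\cite{PR04}.

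\begin{lemma} \label{lem:csp}
Fix $\Delta$ and rationals $1/2 \leq s < c \leq 1$. There are constants $C, \delta > 0$ and a randomized algorithm with the following guarantee. Given a $\Delta$-bounded instance $\varphi$ and an integer $t$ with $C \leq t \leq \delta \min\{n,m\}$, it runs in time $17^{2t} \poly(n,m)$ and outputs a class $\cA$ with at most $17^t$ points and $17^t$ hypotheses. For $\kappa = \lceil C n^2/t \rceil$, with probability at least $0.99$:
\begin{itemize}
\item if $\val(\varphi) \geq c$, then $\cA$ is $(\kappa, 2^{\delta t})$-long;
\item if $\val(\varphi) \leq s$, then $\cA$ is $\kappa$-short.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\eta = (c - s)/4$ and $\delta = \min\{\eta, \frac12 \log(1 + \eta)\}$. Choose a constant $\Lambda$ large enough that $\theta = 2^{-\Lambda/4}$ satisfies
\begin{align} \label{eq:theta}
(s + \theta^{1/\Delta})(1 + \theta)^3 \leq s + \eta.
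\end{align}
The constant $C$ is taken sufficiently large in terms of $\eta$ and $\Lambda$. A \emph{trial} consists of the following steps.
\begin{itemize}
\item Pick a uniformly random set $S$ of $t$ constraints. Let $U$ be a set of exactly $3t$ variables, determined by $S$, that includes all variables of these constraints. (Note that $3t \leq n$.)
\item Pick a uniformly random $\sigma: U \to \{0,1\}$.
\item If $\sigma$ satisfies all constraints in $S$, output a uniformly random vector of $E_\sigma$. Otherwise, output nothing.
\end{itemize}
Run $M = \lceil (8/(s + 2\eta))^t \rceil \leq 16^t$ independent trials. Let $Z$ be the list of their outputs together with one zero vector, and return $\cA = \cA_Z$. The bounds on size and time are immediate. By \Cref{lem:rank} and $t \leq n$, we always have $\SLI_{\cA}(\bone) \leq 4n\Lambda + 2 \leq \kappa$.

\paragraph{(Completeness)} Let $\pi$ satisfy at least $cm$ constraints. In a trial, $\pi$ satisfies all of $S$ with probability at least $(c - t/m)^t \geq (s + 3\eta)^t$. Given $S$, we have $\sigma = \pi|_U$ with probability $8^{-t}$. When both events occur, the trial outputs a vector of the isotropic subspace $E_\pi$. The expected number of such trials is at least
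$$\left(\frac{s + 3\eta}{s + 2\eta}\right)^t \geq (1 + \eta)^t.$$
As $t \geq C$, the Chernoff bound gives $\omega(Z) \geq (1+\eta)^t/2 \geq 2^{\delta t}$ with probability at least $0.99$. By \Cref{lem:rank}, $\cA$ is then $(\kappa, 2^{\delta t})$-long.

\paragraph{(Soundness)} Suppose that $\val(\varphi) \leq s$. Fix an isotropic subspace $W$, and let $\pi$ be given by \Cref{lem:decode}. Let $\nu(S)$ be the number of constraints in $S$ that $\pi$ violates. If $\sigma$ satisfies $S$, each of these constraints has a variable on which $\sigma$ and $\pi$ differ, so $\dist(\sigma,\pi) \geq \nu(S)/\Delta$. Given $S$, the probability that a trial outputs a vector of $W$ is therefore at most
\begin{align*}
8^{-t} \sum_{\sigma \text{ satisfying } S} \theta^{2\dist(\sigma,\pi)}
\leq 8^{-t}\, \theta^{\nu(S)/\Delta} \sum_{\sigma \in \{0,1\}^U} \theta^{\dist(\sigma,\pi)}
= 8^{-t}\, \theta^{\nu(S)/\Delta} (1 + \theta)^{3t}.
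\end{align*}
Give weight $1$ to each constraint satisfied by $\pi$ and weight $\theta^{1/\Delta}$ to every other constraint. Then $\theta^{\nu(S)/\Delta}$ is the product of the weights in $S$. By Maclaurin's inequality, its expectation is at most the $t$-th power of the average weight, and hence at most $(s + \theta^{1/\Delta})^t$. Using \eqref{eq:theta}, the expected number $\mu$ of trials that output a vector of $W$ satisfies
$$\mu \leq M \left(\frac{s + \eta}{8}\right)^t \leq 2 \left(\frac{s + \eta}{s + 2\eta}\right)^t \leq 2 (1 + \eta)^{-t}.$$

Let $\ell = \lceil (D^2 + 8)/(t \log(1 + \eta)) \rceil$. The probability that at least $\ell$ trials output a vector of $W$ is at most
$$\mu^{\ell}/\ell! \leq 2 (1 + \eta)^{-t\ell} \leq 2^{-D^2 - 7}.$$
There are at most $2^{D^2}$ subspaces. Thus, with probability at least $0.99$, we have $\omega(Z) \leq \ell$, counting the added zero vector. \Cref{lem:rank} then gives $\SLI_{\cA}(\bzero) \leq \ell + D \leq \kappa$.
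\end{proof}

\subsection{From Selectors to Satisfiability}

Selman~\cite{Sel79} showed that an algorithm which selects a satisfiable formula out of two can be used to decide satisfiability, by fixing one variable at a time. Combined with the PCP theorem, this argument suffices for \Cref{thm:weaker}.

\begin{proof}[Proof of \Cref{thm:weaker}]
By the quasi-linear PCP theorem~\cite{Din07} and degree reduction~\cite{PY91}, there are constants $b, \Delta$, a rational $\varepsilon \in (0, 1/2]$, and a polynomial-time map with the following property. For large $q$, it sends a 3CNF formula with at most $q$ clauses to a $\Delta$-bounded instance with $q \leq n, m \leq q \log^b q$. This instance has value $1$ if the formula is satisfiable, and at most $1 - \varepsilon$ otherwise. (The lower bounds on $n$ and $m$ are ensured by taking disjoint copies.)

Suppose that a polynomial-time learner has mistake bound $g$. Given a formula with $q$ clauses, we fix its variables one by one. At each step, we apply the above map to both restrictions of the current formula, and then apply \Cref{lem:csp} with thresholds $1 - \varepsilon$ and $1$. We keep the restriction that wins in \Cref{lem:selector}. Let $\kappa = \lceil C q^2 \log^{2b} q / t \rceil$ and assume that
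\begin{align} \label{eq:gap}
\max\{\kappa,\ 12 g(2\kappa) + 1\} < 2^{\delta t}.
\end{align}
If exactly one restriction is satisfiable, it wins with probability at least $2/3 - 0.02$. We amplify this by a majority vote over $O(q)$ independent repetitions. If the input is satisfiable, we then end with a satisfying assignment with high probability. This decides 3-SAT in time $2^{O(t)} \poly(q)$.

For the first claim, let $c = 2b + 3$ and $t = \lfloor q/\log q \rfloor$. Then $\kappa = O(q \log^{2b+1} q)$ and $g(2\kappa) \leq 2^{O(q/\log^2 q)}$. So \eqref{eq:gap} holds for large $q$, and the running time is $2^{o(q)}$. For the second claim, let $t = \lceil C' \log q \rceil$. Then $\kappa \leq q^3$ for large $q$, so \eqref{eq:gap} holds if the constant $C'$ is large enough in terms of $g$. The running time is polynomial.
\end{proof}

For \Cref{thm:gapeth}, we cannot afford the size blow-up of the PCP. We cannot fix the variables of a gap instance one at a time either, since each comparison may lose a constant amount of value. We therefore fix them in a constant number of large blocks. To keep the number of candidates small, we use dominating sets in tournaments, as in Ko's work on selective sets~\cite{Ko83}.

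\begin{proof}[Proof of \Cref{thm:gapeth}]
Suppose that a learner runs in time $O(N^a)$, where $a \geq 1$, and has mistake bound $g(k) = 2^{o(k)}$. Let $\varepsilon, \gamma, \Delta$ be as in Gap-ETH, where we may take $\varepsilon \leq 1/2$ to be rational. Let $\varphi$ be an input formula with $n$ variables and $m = \Theta(n)$ clauses. For a partial assignment $\rho$, let $\varphi_\rho$ be obtained by substituting $\rho$ into the clauses, keeping those that become constant. We view $\varphi_\rho$ as a $\Delta$-bounded instance with the same $n$ and $m$.

Let $B = \lceil 8/\gamma \rceil$, and split the variables into $B$ blocks of size at most $\lceil n/B \rceil$. Let $s_j = 1 - j\varepsilon/(2B)$ for $0 \leq j \leq B$. Let $t = \lfloor \beta n \rfloor$, where the constant $\beta > 0$ is small enough that $17^{3at} \leq 2^{\gamma n/2}$ and that, for large $n$, \Cref{lem:csp} applies with $(s,c) = (s_j, s_{j-1})$ for every $j \in [B]$.

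In each of these applications, $\kappa = O(n)$ and $2^{\delta t} = 2^{\Omega(n)}$, whereas $g(2\kappa) = 2^{o(n)}$. For large $n$, we may thus combine \Cref{lem:csp,lem:selector} and take the majority of $O(n)$ repetitions. This gives a \emph{level-$j$ comparison}, which runs in time $2^{\gamma n/2} \poly(n)$ and names a winner among two partial assignments. Except with probability $2^{-3n}$, it has the following property:
\begin{align} \label{eq:compare}
\text{if } \val(\varphi_\rho) \geq s_{j-1} \text{ and } \val(\varphi_{\rho'}) \leq s_j, \text{ then } \rho \text{ wins against } \rho'.
\end{align}

Let $Q_0$ contain only the empty assignment. For $j = 1, \dots, B$, do the following.
\begin{itemize}
\item Let $P_j$ consist of all extensions of the members of $Q_{j-1}$ to the $j$-th block.
\item Run the level-$j$ comparison once on every pair of distinct members of $P_j$.
\item Repeatedly pick a remaining member of $P_j$ that won against at least half of the other remaining members. Add it to $Q_j$, and remove it together with all members that lost to it.
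\end{itemize}
Such a member exists by averaging. Each pick at least halves the number of remaining members, so $|Q_j| \leq n + 1$. We accept if some assignment in $Q_B$ satisfies at least an $s_B = 1 - \varepsilon/2$ fraction of the clauses.

Since $|P_j| \leq (n+1) 2^{\lceil n/B \rceil}$, there are at most $2^{\gamma n/4} \poly(n)$ comparisons, and the total time is $O(2^{\gamma n})$. Since also $|P_j| \leq 2^n$, all comparisons obey \eqref{eq:compare} with probability $1 - o(1)$.

\paragraph{(Completeness)} Suppose that $\varphi$ is satisfiable and that all comparisons obey \eqref{eq:compare}. We claim that every $Q_j$ contains some $\rho$ with $\val(\varphi_\rho) \geq s_j$. This is true for $j = 0$. If it is true for $j - 1$, then some $\rho \in P_j$ has $\val(\varphi_\rho) \geq s_{j-1}$. Either $\rho \in Q_j$, or $\rho$ lost to some $\rho' \in Q_j$, in which case $\val(\varphi_{\rho'}) > s_j$ by \eqref{eq:compare}. This proves the claim, and the case $j = B$ shows that we accept.

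\paragraph{(Soundness)} If $\val(\varphi) \leq 1 - \varepsilon$, we never accept. The algorithm thus contradicts Gap-ETH.
\end{proof}

\section{A Doubly Exponential Lower Bound for Exact Computation}

It remains to prove \Cref{thm:doubleexp}. The co-NP-hardness proof in~\cite{Man26} has a target dimension that is linear in $|\cX|$. We need the target to be logarithmic.

\begin{lemma} \label{lem:logk}
There is a deterministic polynomial-time algorithm that maps a 3CNF formula $\varphi$ on a set $U$ of $n$ variables to a class $\cH$ on a domain containing $U$, and an integer $k_0 = O(\log n)$, such that:
\begin{itemize}
\item if $\varphi$ is satisfiable, then $\ExThD(\cH) \leq k_0$;
\item if $\hgt_{\cH}(f) \leq k_0$, then $f|_U$ satisfies $\varphi$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $n \geq 4$ and that every clause has three distinct variables. Let $r = \lceil 3 \log n \rceil + 1$, $w = 5r$ and $k_0 = w + 2$. Choose vectors $z_u \in \F_2^r$ for $u \in U$ such that any four are linearly independent. This can be done greedily, since at most $n^3 < 2^r$ vectors are excluded at each step. We view each $y \in \F_2^r$ as the assignment $y(u) = \langle y, z_u \rangle$. A uniformly random $y$ is then uniform on any four variables.

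For each clause $C$, we choose $y^C_0, \dots, y^C_w \in \F_2^r$, not necessarily distinct, such that:
\begin{enumerate}
\item[(a)] every $y^C_l$ makes all three literals of $C$ true;
\item[(b)] for every variable $u$ outside $C$ and every $b \in \{0,1\}$, at least $r + 1$ indices $l$ have $y^C_l(u) = b$.
\end{enumerate}
To do so, let $n_{u,b}$ count the vectors chosen so far with $y(u) = b$, and consider the sum of $2^{-n_{u,b}}$ over the pairs $(u,b)$ in (b). Initially it is at most $2n \leq 2^r$. A uniformly random $y$ subject to (a) multiplies it by $3/4$ in expectation, and we can find a $y$ that does at least as well by trying all of them. After $w + 1$ steps, the sum is less than $2^r (3/4)^{5r} < 2^{-r}$, which gives (b).

We create $k_0 + 1$ \emph{gadgets} for each clause. The domain consists of $U$ and of $w$ \emph{padding points} $p^G_1, \dots, p^G_w$ for each gadget $G$. The hypotheses are as follows.
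\begin{itemize}
\item For every $y \in \F_2^r$, a \emph{base} hypothesis, which equals $y$ on $U$ and $0$ on all padding points.
\item For every gadget $G$ of a clause $C$ and every $0 \leq l \leq w$, a hypothesis $h^G_l$. It equals $y^C_l$ on $U$, it equals $1$ at $p^G_j$ for all $j \neq l$, and it equals $0$ at all other padding points.
\end{itemize}
The construction takes polynomial time.

\paragraph{(Completeness)} Let $f$ be a satisfying assignment on $U$, and $0$ on the padding points. Consider an $f$-semi-ladder $(g_i, x_i)_{i \in [d]}$ with cap $g_{d+1}$. Let $a$ be the largest integer such that $x_1, \dots, x_a \in U$. The matrix $(g_i(x_j) \oplus g_{d+1}(x_j))_{i,j \in [a]}$ is triangular with unit diagonal. Its rank over $\F_2$ is at most $r$, because every hypothesis agrees on $U$ with some $y \in \F_2^r$. Hence $a \leq r$, and we are done if $a = d$.

Otherwise, $x_{a+1} = p^G_j$ for a gadget $G$ of some clause $C$. The $d - a$ distinct hypotheses $g_{a+2}, \dots, g_{d+1}$ equal $1$ at this point, so they are among the $w$ hypotheses $h^G_l$ with $l \neq j$. All of them differ from $f$ at $x_1, \dots, x_a$. There are two cases.
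\begin{itemize}
\item Case I: one of $x_1, \dots, x_a$ is outside $C$. By (b), at most $w - r$ hypotheses of $G$ differ from $f$ there. Thus $d \leq a + w - r \leq w$.
\item Case II: all of $x_1, \dots, x_a$ are variables of $C$. By (a), their literals in $C$ are false under $f$. As $f$ satisfies $C$, we get $a \leq 2$ and $d \leq w + 2$.
\end{itemize}
In both cases, $d \leq k_0$.

\paragraph{(Soundness)} Let $\hgt(f) \leq k_0$. From each gadget $G$ that has a padding point $p$ with $f(p) = 1$, take one such pair $(h^G_0, p)$. These pairs form an $f$-semi-ladder, capped by any base hypothesis. Hence there are at most $k_0$ such gadgets, and every clause $C$ has a gadget $G$ on whose padding points $f$ vanishes.

Suppose that $f|_U$ violates $C$. The base hypotheses take all eight patterns on the variables of $C$, so these three variables are the points of an $f$-semi-ladder. By (a), every $h^G_l$ differs from $f$ at all three. Appending $(h^G_1, p^G_1), \dots, (h^G_w, p^G_w)$ therefore gives an $f$-semi-ladder of order $w + 3 = k_0 + 1$, capped by $h^G_0$. This contradicts $\hgt(f) \leq k_0$.
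\end{proof}

\begin{proof}[Proof of \Cref{thm:doubleexp}]
Apply \Cref{lem:logk}. The formula is satisfiable if and only if $k \leq k_0$, and in that case $N^{2^{o(k)}} \leq 2^{n^{o(1)}}$. Given an algorithm for the dimension, run it for $2^{\sqrt{n}}$ steps and accept if it outputs a value of at most $k_0$. Given a deterministic learner with mistake bound $k$, run the procedure of \Cref{lem:learner-to-shift} for $2^{\sqrt n}$ steps and accept if it outputs a shift whose restriction to $U$ satisfies $\varphi$. For large $n$, either procedure decides 3-SAT, contradicting ETH.
\end{proof}

\section{Conclusion and Open Questions}

We have shown that bounded Extended threshold dimension suffices for \emph{efficient} learning with replays with a bounded number of mistakes, and that, under randomized Gap-ETH, efficiency costs exactly one exponential. Several questions remain. First, the constant in the exponent that our proof of \Cref{thm:gapeth} yields depends on the degree of the learner's running time, whereas \Cref{thm:spch} has an absolute constant but relies on an average-case assumption. Can the latter be derived from ETH or Gap-ETH? Second, our hard instances have $k$ growing with $N$, so they do not exclude a learner with mistake bound $\poly(k)$ and running time $T(k) \cdot \poly(N)$ for a rapidly growing function $T$. Finally, Ramsey-type bounds of the kind behind \Cref{lem:rigid} become polynomial for classes of bounded VC dimension~\cite{HS26}. It would be interesting to know whether such classes admit a polynomial-time learner with mistake bound $\poly(k)$, as classes of bounded dual Littlestone dimension do.

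\begin{thebibliography}{FHKM03}

\bibitem[AGH17]{AGH17}
Per Austrin, Venkatesan Guruswami, and Johan H{\aa}stad.
$(2+\varepsilon)$-Sat is NP-hard.
\emph{SIAM J. Comput.}, 46(5), 2017.

\bibitem[Bha21]{Bha21}
Siddharth Bhaskar.
Thicket density.
\emph{J. Symb. Log.}, 86(1), 2021.

\bibitem[BS92]{BS92}
Piotr Berman and Georg Schnitger.
On the complexity of approximating the independent set problem.
\emph{Inf. Comput.}, 96(1), 1992.

\bibitem[CCK$^+$20]{CCK20}
Parinya Chalermsook, Marek Cygan, Guy Kortsarz, Bundit Laekhanukit, Pasin Manurangsi, Danupon Nanongkai, and Luca Trevisan.
From Gap-Exponential Time Hypothesis to fixed parameter tractable inapproximability: Clique, dominating set, and more.
\emph{SIAM J. Comput.}, 49(4), 2020.

\bibitem[CLN13]{CLN13}
Parinya Chalermsook, Bundit Laekhanukit, and Danupon Nanongkai.
Graph products revisited: Tight approximation hardness of induced matching, poset dimension and more.
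In \emph{SODA}, 2013.

\bibitem[DFHS26]{DFHS26}
Daniil Dmitriev, Harald Eskelund Franck, Carolin Heinzler, and Amartya Sanyal.
Learning in an echo chamber: Online learning with replay adversary.
In \emph{SODA}, 2026. arXiv:2509.25135.

\bibitem[Din07]{Din07}
Irit Dinur.
The PCP theorem by gap amplification.
\emph{J. ACM}, 54(3), 2007.

\bibitem[Din16]{Din16}
Irit Dinur.
Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover.
\emph{ECCC}, TR16-128, 2016.

\bibitem[ES35]{ES35}
Paul Erd\H{o}s and George Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Math.}, 2, 1935.

\bibitem[FGL$^+$96]{FGLSS96}
Uriel Feige, Shafi Goldwasser, L\'aszl\'o Lov\'asz, Shmuel Safra, and Mario Szegedy.
Interactive proofs and the hardness of approximating cliques.
\emph{J. ACM}, 43(2), 1996.

\bibitem[FHKM03]{FHKM03}
Tom\'as Feder, Pavol Hell, Sulamita Klein, and Rajeev Motwani.
List partitions.
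\emph{SIAM J. Discrete Math.}, 16(3), 2003.

\bibitem[HS26]{HS26}
Steve Hanneke and Amirreza Shaeiri.
Shattering, stars, and thresholds.
arXiv:2612.37345, 2026.

\bibitem[IPZ01]{IPZ01}
Russell Impagliazzo, Ramamohan Paturi, and Francis Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4), 2001.

\bibitem[Ko83]{Ko83}
Ker-I Ko.
On self-reducibility and weak P-selectivity.
\emph{J. Comput. Syst. Sci.}, 26(2), 1983.

\bibitem[Man26]{Man26}
Pasin Manurangsi.
On the computational complexity of (extended) threshold dimension and (semi-)ladder index.
arXiv:2607.28355, 2026.

\bibitem[MR17]{MR17}
Pasin Manurangsi and Prasad Raghavendra.
A birthday repetition theorem and complexity of approximating dense CSPs.
In \emph{ICALP}, 2017.

\bibitem[MRS21]{MRS21}
Pasin Manurangsi, Aviad Rubinstein, and Tselil Schramm.
The strongish planted clique hypothesis and its consequences.
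In \emph{ITCS}, 2021. arXiv:2011.05555.

\bibitem[PR04]{PR04}
Pavel Pudl\'ak and Vojt\v{e}ch R\"odl.
Pseudorandom sets and explicit constructions of Ramsey graphs.
In \emph{Complexity of Computations and Proofs}, Quaderni di Matematica 13, 2004.

\bibitem[PY91]{PY91}
Christos H. Papadimitriou and Mihalis Yannakakis.
Optimization, approximation, and complexity classes.
\emph{J. Comput. Syst. Sci.}, 43(3), 1991.

\bibitem[Sel79]{Sel79}
Alan L. Selman.
P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP.
\emph{Math. Systems Theory}, 13, 1979.

\end{thebibliography}

\appendix
\section{Equivalence of Learners and Shifts}
\label{app:learners}

Both arguments below follow~\cite{DFHS26}. In the second, we add coin tosses in order to handle randomized learners, whose current hypothesis the adversary cannot see.

\begin{proof}[Proof of \Cref{lem:shift-to-learner}]
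The learner maintains a set $V \subseteq \cH$, initially $\cH$. It sets $\hat h_t(x) = 1 - f(x)$ if every member of $V$ has this value at $x$, and $\hat h_t(x) = f(x)$ otherwise. When $y_t \neq f(x_t) = \hat h_t(x_t)$, it \emph{updates} by deleting from $V$ all hypotheses that agree with $f$ at $x_t$.

As $V$ only shrinks, at an update all earlier predictions at $x_t$ were also $f(x_t)$. So $y_t$ is not a replay, and $h^*$ is never deleted. It follows that predictions different from $f$ are correct, and that every mistake causes an update. At each update, pair $x_t$ with one of the deleted hypotheses. These pairs form an $f$-semi-ladder capped by $h^*$, so there are at most $\hgt(f)$ updates.
\end{proof}

\begin{proof}[Proof of \Cref{lem:learner-to-shift}]
Let $x_0$ be the added point. It lies in no capped semi-ladder, so adding it changes no height. The adversary \emph{idles} by revealing $(x_0, 0)$, which is always a true label. We use the horizon $6|\cX| + 1$.

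The adversary idles in the first round, after which it knows $f$. Let $d = \hgt(f)$. We show that, conditioned on $f$, it can force at least $d/4$ mistakes in expectation. We may assume that $d \geq 1$. The adversary fixes an $f$-semi-ladder $(g_i, x_i)_{i \in [d]}$ with cap $g_{d+1}$, and sets $i = 1$. For at most $2d$ rounds, and as long as $i \leq d$, it tosses a fair coin. Call such a round $t$ \emph{bold} if $\hat h_t(x_i) \neq f(x_i)$.
\begin{itemize}
\item On heads, it reveals $(x_i, 1 - f(x_i))$ and increments $i$.
\item On tails, it idles. If it then sees that the round was bold, it stops tossing and starts a \emph{trap}. It secretly picks $h^*$ uniformly from $\{g_i, g_{d+1}\}$, and reveals $x_i$ with independent uniform labels for $4d$ rounds.
\end{itemize}
It idles in all remaining rounds. If no trap is started, the target is $g_{d+1}$.

This strategy is legal. The labels revealed on heads are true for the eventual target, and in a trap both labels of $x_i$ are replays, of $\hat h_1$ and of $\hat h_t$. In a trap, the bit $h^*(x_i)$ is uniform and independent of everything that the learner sees. Each of the $4d$ rounds is thus a mistake with probability $1/4$, for $d$ mistakes in expectation.

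Let $p$ be the probability that a bold round occurs. The coin of a round is independent of that round's hypothesis, so a trap is started with probability at least $p/2$. Among $2d$ fair coins, at least $d$ are heads with probability at least $1/2$. Hence, with probability at least $1/2 - p$, there are $d$ heads and no bold round, in which case the learner makes $d$ mistakes. These two events are disjoint, so the expected number of mistakes is at least
$$d \cdot \left(p/2 + \max\{0,\ 1/2 - p\}\right) \geq d/4.$$
We conclude that $\mathbb{E}[\hgt(f)] \leq 4g(k)$, and the first claim follows from Markov's inequality.

If the learner is deterministic, the adversary knows in advance which rounds are bold. It plays tails in those rounds and heads in the others. Either a trap is started, or there are $d$ heads and no bold round. Both give at least $d$ mistakes in expectation, so $\hgt(f) \leq g(k)$.
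\end{proof}

\end{document}
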